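# A Short Proof that Transformers Fit Any-Variate Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main approximation theorem of Wu et al. [1]: one MOIRAI transformer computes the least squares autoregressive forecast of its input, for any number of covariates up to a fixed maximum. The proof uses one identity for ReLU and three explicit kinds of attention head. It attains the stated width and accuracy with fewer heads and about half as many descent layers. For unnormalized attention it also attains the stated bound on the weights. For length-normalized attention we show that this bound is false as printed, and we prove it with an explicit correction factor.

## 1 Introduction

Time series foundation models forecast many datasets with one set of weights. MOIRAI [2] does so even when the number of covariates changes, by flattening all variates into a single sequence. Wu et al. [1, Theorem 3.8] offer an explanation: such a transformer can fit an autoregressive ($\mathtt{AR}$) model to its input by gradient descent.

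Their proof has four stages. It shifts a univariate series, uses attention biases to repeat the shift inside each variate, and stacks the resulting history matrices with one head per variate. It then invokes the regression theorem of Bai et al. [3, Theorem 4], which rests on a general construction for in-context gradient descent.

We shorten the argument by placing each observation in the attention *score* and letting the *value* specify only where to store it. One head then collects a given lag from all variates at once. The same kind of score performs gradient descent directly on the predictions, in the manner of von Oswald et al. [4].

We make three contributions:

- We build all regression features with $q+1$ heads, where $q$ is the lag. No variate-wise simulation, stacking stage or attention bias is needed.
- We deduce the theorem without citing any result on transformers or optimization.
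- We account for the normalization of attention, which the reformatting proofs in [1] omit. Under normalization, the weights must grow with the length of the series.

**Organization.** Section 2 fixes the model and the data, Section 3 states the results, and Section 4 concludes. Related work is in Appendix A and the proofs are in Appendix B.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\sigma(t)=\max\{t,0\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Semicolons denote stacking. Time indices are taken modulo $T$. Numbered statements of [1] refer to its arXiv text of February 2025.

## 2 Problem Setup

We recall the architecture and the regression problem of [1].

### 2.1 Transformers

**Definition 2.1 (Any-variate attention).** A layer with $M$ heads maps tokens $\boldsymbol h_1,\dots,\boldsymbol h_N\in\mathbb R^D$ to

$$
\boldsymbol h_n+\frac1{N^\gamma}\sum_{m=1}^M\sum_{n'=1}^N
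\sigma\big(\langle \boldsymbol Q_m\boldsymbol h_n,\boldsymbol K_m\boldsymbol h_{n'}\rangle+u^1_mU_{nn'}+u^2_m\bar U_{nn'}\big)\,\boldsymbol V_m\boldsymbol h_{n'} .
$$

Here $\boldsymbol Q_m,\boldsymbol K_m,\boldsymbol V_m\in\mathbb R^{D\times D}$, and $u_m^1,u_m^2\in\mathbb R$ are the attention biases. The fixed matrices $U,\bar U$ record which tokens share a variate, and their entries lie in $[-1,1]$.

Three values of $\gamma$ occur in [1]. Its Definition 2.2 divides by $N$ twice, its Appendix D.3 divides once, and its reformatting proofs do not divide. We treat all $\gamma\in\{0,1,2\}$ together.

**Definition 2.2 (Attention-only MOIRAI transformer).** The map $\mathrm{TF}^0_{\boldsymbol\theta}$ is a composition of such layers. Its norm $\|\boldsymbol\theta\|_{op}$ is the maximum over layers of

$$
\max_m\big\{\|\boldsymbol Q_m\|,\|\boldsymbol K_m\|,|u^1_m|,|u^2_m|\big\}+\sum_m\|\boldsymbol V_m\| .
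$$

### 2.2 Data Generation

Fix integers $T>q\ge1$ and $d_{\max}\ge1$, and any width

$$
D\ge(q+1)d_{\max}+T+2 .
$$

The input is a series $(x^j_t)_{j\in[d],\,t\in[T]}$ with $d\le d_{\max}$. The entry to be predicted is masked, so $x^1_T=0$ throughout. The feature vector at time $t$ is

$$
\boldsymbol z_t=(x^j_{t-k})_{j\in[d],\,k\in[q]}\in\mathbb R^{dq}.
$$

In an $\mathtt{AR}_d(q)$ process, the first variate is a linear function of its features plus Gaussian noise. Our argument is deterministic and applies to any series. The least squares loss and its Hessian are

$$
L_{\rm reg}(\boldsymbol w)=\frac1{2(T-1)}\sum_{s=1}^{T-1}\big(x^1_s-\langle\boldsymbol w,\boldsymbol z_s\rangle\big)^2,
\qquad
\boldsymbol\Sigma=\frac1{T-1}\sum_{s=1}^{T-1}\boldsymbol z_s\boldsymbol z_s^\top .
$$

Fix $0<\alpha\le\beta$ and $B_x,B_w>0$. Put $\kappa=\beta/\alpha$ and $R=\max\{B_xB_w,B_x,1\}$. The following spells out the hypotheses of [1, Section 2.2, Assumption 3.3 and Proposition 3.4].

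**Assumption 2.3.** We have $\|\boldsymbol z_t\|\le B_x$ for all $t$, and $\alpha\boldsymbol I\preceq\boldsymbol\Sigma\preceq\beta\boldsymbol I$. The minimizer $\hat{\boldsymbol w}$ of $L_{\rm reg}$ satisfies $\|\hat{\boldsymbol w}\|\le B_w/2$.

**Any-Variate Encoding.** The input $\boldsymbol H$ consists of the $N=dT$ tokens

$$
\boldsymbol h_{j,t}=\big[\,x^j_t;\ \boldsymbol 0;\ \boldsymbol e_t;\ 1;\ 1\{t<T\};\ \boldsymbol e_j\,\big]\in\mathbb R^D,
$$

where $\boldsymbol e_t\in\mathbb R^T$ and $\boldsymbol e_j\in\mathbb R^{d_{\max}}$ are one-hot. The operation $\mathtt{read}$ returns the first coordinate of token $(1,T)$.

## 3 Approximation

We first introduce two elementary tools. We then state one lemma for the features and one for gradient descent, followed by the theorem.

### 3.1 Warm Up: Gates and Workspace

**Gates.** If $|y|\le c$ and $g\in\{-1,0,1\}$, then

$$
\sigma\big(y+c(2g-1)\big)=(y+c)\,1\{g=1\}. \tag{1}
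$$

Indeed, the argument is $y+c\ge0$ when $g=1$, and it is at most $y-c\le0$ otherwise. A score can therefore select tokens through $g$ while transmitting the number $y$.

**Workspace.** Let $\boldsymbol o$ be the first standard basis vector of $\mathbb R^D$, and write $\boldsymbol h_{j,t}=x^j_t\boldsymbol o+\boldsymbol p_{j,t}$. Let $S$ be the span of $\boldsymbol o$ and all $\boldsymbol p_{j,t}$ with $j\in[d_{\max}]$ and $t\in[T]$. Since $\boldsymbol p_{j,t}=\boldsymbol p_{1,t}+\boldsymbol p_{j,1}-\boldsymbol p_{1,1}$, we have $\dim S\le T+d_{\max}$. Hence $S^\perp$ contains $qd_{\max}+2$ orthonormal vectors, which we name

$$
\boldsymbol a,\qquad \boldsymbol b,\qquad \boldsymbol f_{jk}\quad(j\in[d_{\max}],\ k\in[q]).
$$

They will hold a scale factor, the current prediction and the features, respectively.

### 3.2 Approximation Error of MOIRAI Transformer

Put

$$
\Lambda=(d_{\max}T)^{\gamma/3},\qquad \mu=\mu_d=(d/d_{\max})^\gamma\le1 .
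$$

These factors only compensate for normalization, and both equal $1$ when $\gamma=0$.

Let $\tilde{\boldsymbol z}_t=\sum_{j\in[d],k\in[q]}x^j_{t-k}\boldsymbol f_{jk}$ be the isometric copy of $\boldsymbol z_t$ in the workspace. For $\boldsymbol w\in\mathbb R^{dq}$, let $\boldsymbol H(\boldsymbol w)$ be the sequence with tokens

$$
\boldsymbol h_{j,t}(\boldsymbol w)=\boldsymbol h_{j,t}+\mu^{3/2}\boldsymbol a+\mu^{1/2}\tilde{\boldsymbol z}_t+\langle\boldsymbol w,\boldsymbol z_t\rangle(\boldsymbol o+\boldsymbol b). \tag{2}
$$

In both lemmas below, one choice of weights works for every $d\le d_{\max}$ and every series satisfying Assumption 2.3.

**Lemma 3.1 (Features).** There are $\lceil q/3\rceil+1$ layers, with $q+1$ heads in total and norm at most $4\Lambda R$, that map $\boldsymbol H$ to $\boldsymbol H(\boldsymbol 0)$.

Appendix B.1 gives the proof. Head $k$ applies (1) with $y$ proportional to an observation and with $g$ selecting time $t-k$. One further head cancels the offset $c$.

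**Lemma 3.2 (Gradient step).** There is a two-head layer of norm at most $\Lambda(3R+4/\beta)$ that maps $\boldsymbol H(\boldsymbol w)$ to $\boldsymbol H\big(\boldsymbol w-\beta^{-1}\nabla L_{\rm reg}(\boldsymbol w)\big)$ for every $\boldsymbol w$.

Appendix B.2 gives the proof. This time $y$ is an inner product of features and $g$ selects the training tokens.

**Theorem 3.3 (Any-variate autoregressive regression).** Let $0<\epsilon<B_xB_w/2$, and put

$$
L_1=\Big\lceil\frac q3\Big\rceil+1,\qquad L_2=\Big\lceil\kappa\log\frac{B_xB_w}{2\epsilon}\Big\rceil .
$$

There is an attention-only MOIRAI transformer of width $D$ with $L_1+L_2$ layers and the following properties. Its first $L_1$ layers have $q+1$ heads in total, each later layer has two heads, and

$$
\|\boldsymbol\theta\|_{op}\le\Lambda\,(4R+8/\beta).
$$

For every $d\le d_{\max}$ and every series satisfying Assumption 2.3,

$$
\big|\mathtt{read}(\mathrm{TF}^0_{\boldsymbol\theta}(\boldsymbol H))-\langle\hat{\boldsymbol w},\boldsymbol z_T\rangle\big|\le\epsilon . \tag{3}
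$$

Appendix B.3 gives the proof. For $q\le q_{\max}$, the two statements compare as follows.

| | [1, Theorem 3.8] | Theorem 3.3 |
|---|---|---|
| Sufficient width | $(q+1)d_{\max}+T+2$ | the same |
| Feature layers | $\lceil q_{\max}/3\rceil+1$ | $\lceil q/3\rceil+1$ |
| Feature heads | $q_{\max}+d_{\max}$ | $q+1$ |
| Descent layers | $\lceil2\kappa\log\frac{B_xB_w}{2\epsilon}\rceil$ | $\lceil\kappa\log\frac{B_xB_w}{2\epsilon}\rceil$ |
| Heads per descent layer | at most $3$ | $2$ |
| Norm | $4R+8/\beta$ | $\Lambda(4R+8/\beta)$ |

Padding with zero heads and zero layers gives exactly the counts of [1]. When $\gamma=0$, the norm bounds also agree. When $\gamma\ge1$, the printed norm bound cannot be proved, because no bound independent of $T$ holds.

**Proposition 3.4 (Normalization forces large weights).** Let $\gamma\in\{1,2\}$ and $d_{\max}=q=1$. Take $\alpha=\epsilon=1/4$, $\beta=B_x=2$ and $B_w=4$. For any fixed $L,B$ and all sufficiently large $T$, no attention-only transformer with $L$ layers and norm at most $B$ satisfies (3) on all series obeying Assumption 2.3. This holds for every width and number of heads.

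Appendix B.4 gives the proof. Theorem 3.3 does not depend on it.

**Remark 3.5 (The comparison vector).** Theorem 3.8 of [1] writes $\boldsymbol w_i^\star$ where (3) has $\hat{\boldsymbol w}$. Its proof and its univariate version both concern the least squares solution, and we read it that way. The generating coefficients cannot be meant, since under Gaussian noise one series is compatible with every coefficient vector.

**Remark 3.6 (The lag).** Our weights, like the width in [1], depend on the fitted lag $q$. Taking $q=q_{\max}$ gives one transformer for all processes of lag at most $q_{\max}$, since each is also an $\mathtt{AR}_d(q_{\max})$ process. No transformer can match the fits of two different lags to arbitrary accuracy. For example, the masked series $(1,1,0)$ has forecast $1$ for $q=1$ and forecast $2$ for $q=2$.

## 4 Conclusion

The identity (1) suffices both to assemble an autoregression from a flattened series and to solve it. All attention biases in our construction are zero. The theorem therefore holds for standard attention too, provided the tokens carry variate indices.

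**Limitations.** As in [1], attention uses ReLU and the length $T$ is fixed in advance. We do not claim that the exponent in $\Lambda$ is optimal. The pretraining bound [1, Theorem 4.5] is a separate result, which we do not treat.

**Impact Statement.** This work simplifies a mathematical argument, and we foresee no direct societal effects.

## References

[1] D. Wu, Y. He, Y. Cao, J. Fan and H. Liu. Transformers and their roles as time series foundation models. arXiv:2502.03383, 2025.

[2] G. Woo, C. Liu, A. Kumar, C. Xiong, S. Savarese and D. Sahoo. Unified training of universal time series forecasting transformers. arXiv:2402.02592, 2024.

[3] Y. Bai, F. Chen, H. Wang, C. Xiong and S. Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. arXiv:2306.04637, 2023.

[4] J. von Oswald, E. Niklasson, E. Randazzo, J. Sacramento, A. Mordvintsev, A. Zhmoginov and M. Vladymyrov. Transformers learn in-context by gradient descent. ICML, 2023.

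[5] Wu et al. Understanding transformers for time series forecasting: A case study on MOIRAI. ICLR, 2026.

[6] M. E. Sander, R. Giryes, T. Suzuki, M. Blondel and G. Peyré. How do transformers perform in-context autoregressive learning? arXiv:2402.05787, 2024.

[7] F. Cole, Y. Zhao, Y. Lu and T. Zhang. In-context learning of linear dynamical systems with transformers: Approximation bounds and depth-separation. arXiv:2502.08136, 2025.

[8] Y. Dai, Z. Gao, Y. Sattar, J. J. Sun and S. Dean. Extracting algorithms in pre-trained LLMs: A case on hidden Markov models. arXiv:2607.22646, 2026.

[9] X. Cheng, Y. Chen and S. Sra. Transformers implement functional gradient descent to learn non-linear functions in context. arXiv:2312.06528, 2023.

[10] M. Hahn. Theoretical limitations of self-attention in neural sequence models. Transactions of the Association for Computational Linguistics 8, 2020.

# Supplementary Material

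## A Related Works

**Time Series Foundation Models.** The theorem and its setting are due to Wu et al. [1], as is the use of one head per lag to match shifted time indices. The abstract of [5] announces the same results. Our comparisons are with the text of [1].

Sander et al. [6] and Cole et al. [7] analyze in-context learning of linear dynamics when each token already holds a whole state vector. Dai et al. [8] stack the lags of a single symbol sequence. The step we have not seen in earlier work is Lemma 3.1, which collects the lags of a flattened series with a number of heads independent of the number of variates.

**In-Context Learning.** Running gradient descent by updating labels, without storing a weight vector, is the idea of von Oswald et al. [4]. Cheng et al. [9] extend it to kernels. Pairing two ReLU heads to obtain a linear one, and masking tokens by a negative offset, are devices used by Bai et al. [3]. Lemma 3.2 combines these ideas. Proposition 3.4 adapts Hahn's argument [10] that one token has influence $O(1/N)$ under soft attention.

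## B Proofs

We use two conventions to write down heads.

**Reading a token.** For $\boldsymbol h\in\mathbb R^D$, let $\mathrm{val}$, $\mathrm{time}$, $\mathrm{one}$ and $\mathrm{id}$ be the blocks of its orthogonal projection onto $S$ in the positions of $x^j_t$, $\boldsymbol e_t$, $1$ and $\boldsymbol e_j$. Adding a workspace vector to $\boldsymbol h$ leaves these four unchanged. Also put

$$
a=\langle\boldsymbol a,\boldsymbol h\rangle,\qquad b=\langle\boldsymbol b,\boldsymbol h\rangle,\qquad F=(\langle\boldsymbol f_{jk},\boldsymbol h\rangle)_{j,k}.
$$

By Pythagoras' theorem, the linear map $\boldsymbol h\mapsto[\mathrm{val};\mathrm{time};\mathrm{one};\mathrm{id};a;b;F]$ has norm at most $1$. A matrix written in terms of these quantities therefore has norm at most that of its coefficient matrix. Queries and keys are padded with zeros to length $D$.

**Scaling.** All biases are zero, and the actual weights are $\Lambda$ times the matrices displayed below. This multiplies the norm of a layer by $\Lambda$. By homogeneity of $\sigma$, it turns the prefactor $N^{-\gamma}$ into $\Lambda^3N^{-\gamma}=1/\mu$.

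Throughout, $(i,t)$ is the query token and $(j,s)$ is the key token.

### B.1 Proof of Lemma 3.1

Set $\mu_0=0$ and $c_j=\mu_j^{5/2}-\mu_{j-1}^{5/2}$ for $j\in[d_{\max}]$. These numbers are nonnegative and sum to $1$. The first layer has the single head

$$
\boldsymbol Q_0\boldsymbol h=\boldsymbol K_0\boldsymbol h=\mathrm{one},\qquad
\boldsymbol V_0\boldsymbol h=\frac1T\sum_{j=1}^{d_{\max}}\mathrm{id}_j\Big(c_j\boldsymbol a-R\sum_{k=1}^q\boldsymbol f_{jk}\Big).
$$

Every score is $1$, and each variate $j\le d$ has $T$ tokens. Since $c_1+\dots+c_d=\mu^{5/2}$, this head adds to every token the vector

$$
\mu^{3/2}\boldsymbol a-\frac R\mu\sum_{j=1}^d\sum_{k=1}^q\boldsymbol f_{jk}. \tag{4}
$$

Let $\boldsymbol\Pi$ be the cyclic shift $\boldsymbol e_s\mapsto\boldsymbol e_{s+1}$ of $\mathbb R^T$. For $k\in[q]$, define

$$
\begin{aligned}
\boldsymbol Q_k\boldsymbol h&=2\,[\,a;\ \mathrm{time};\ \mathrm{one}\,],\\
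\boldsymbol K_k\boldsymbol h&=[\,\mathrm{val};\ 2R\,\boldsymbol\Pi^k\mathrm{time};\ -R\,\mathrm{one}\,],\\
\boldsymbol V_k\boldsymbol h&=\tfrac12\textstyle\sum_{j=1}^{d_{\max}}\mathrm{id}_j\,\boldsymbol f_{jk}.
\end{aligned}
$$

Place these heads in the next $\lceil q/3\rceil$ layers, at most three per layer. They change only $F$ and never read it, so they do not affect one another. The score of head $k$ is

$$
2\Big(\mu^{3/2}x^j_s+R\big(2\cdot1\{s=t-k\}-1\big)\Big).
$$

Since $x^j_s$ is an entry of $\boldsymbol z_{s+1}$, we have $|\mu^{3/2}x^j_s|\le B_x\le R$. By (1), head $k$ adds

$$
\frac1\mu\sum_{j=1}^d\big(\mu^{3/2}x^j_{t-k}+R\big)\boldsymbol f_{jk}. \tag{5}
$$

Summing (5) over $k$ and adding (4) gives $\mu^{3/2}\boldsymbol a+\mu^{1/2}\tilde{\boldsymbol z}_t$. The output is therefore $\boldsymbol H(\boldsymbol 0)$.

It remains to bound the norms. We have $\|\boldsymbol V_0\|\le\sqrt{1+qR^2}/T\le R$, so the first layer has norm at most $\Lambda(1+R)$. We also have $\|\boldsymbol Q_k\|\le2$, $\|\boldsymbol K_k\|\le2R$ and $\|\boldsymbol V_k\|\le1/2$, so the other layers have norm at most $\Lambda(2R+3/2)$. Both bounds are at most $4\Lambda R$. $\square$

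### B.2 Proof of Lemma 3.2

Put $\eta=1/(\beta(T-1))$. The gradient step is

$$
\boldsymbol w^+=\boldsymbol w+\eta\sum_{s=1}^{T-1}\big(x^1_s-\langle\boldsymbol w,\boldsymbol z_s\rangle\big)\boldsymbol z_s .
$$

Use the two heads

$$
\begin{aligned}
\boldsymbol Q_\pm\boldsymbol h&=[\,\pm F;\ R\,\mathrm{one}\,],\\
\boldsymbol K_\pm\boldsymbol h&=[\,F;\ R\,(2\,\mathrm{id}_1-2\,\mathrm{time}_T-\mathrm{one})\,],\\
\boldsymbol V_\pm\boldsymbol h&=\pm\tfrac\eta2\,(\mathrm{val}-2b)\,(\boldsymbol o+\boldsymbol b).
\end{aligned}
$$

On $\boldsymbol H(\boldsymbol w)$, their scores are

$$
\pm\mu\langle\boldsymbol z_t,\boldsymbol z_s\rangle+R^2(2g-1),\qquad g=1\{j=1\}-1\{s=T\}.
$$

Since $|\mu\langle\boldsymbol z_t,\boldsymbol z_s\rangle|\le R^2$, identity (1) applies. The two activations differ by $2\mu\langle\boldsymbol z_t,\boldsymbol z_s\rangle$ when $j=1$ and $s<T$, and both vanish otherwise.

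By (2), token $(1,s)$ has $\mathrm{val}-2b=x^1_s-\langle\boldsymbol w,\boldsymbol z_s\rangle$. The layer thus adds to token $(i,t)$ the vector

$$
\eta\sum_{s=1}^{T-1}\langle\boldsymbol z_t,\boldsymbol z_s\rangle\big(x^1_s-\langle\boldsymbol w,\boldsymbol z_s\rangle\big)(\boldsymbol o+\boldsymbol b)
=\langle\boldsymbol w^+-\boldsymbol w,\boldsymbol z_t\rangle(\boldsymbol o+\boldsymbol b).
$$

The output is $\boldsymbol H(\boldsymbol w^+)$.

Finally, $\|\boldsymbol Q_\pm\|\le R$, $\|\boldsymbol K_\pm\|\le3R$ and $\|\boldsymbol V_\pm\|\le\frac\eta2\sqrt5\sqrt2\le2/\beta$. The layer has norm at most $\Lambda(3R+4/\beta)$. $\square$

### B.3 Proof of Theorem 3.3

Follow the layers of Lemma 3.1 by $L_2$ copies of the layer of Lemma 3.2. The two lemmas give the head counts and the norm bound. The output is $\boldsymbol H(\boldsymbol w_{L_2})$, where $\boldsymbol w_\ell$ is the $\ell$-th gradient iterate from $\boldsymbol w_0=\boldsymbol 0$.

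Workspace vectors are orthogonal to $\boldsymbol o$, and $x^1_T=0$. So (2) shows that $\mathtt{read}$ returns $\langle\boldsymbol w_{L_2},\boldsymbol z_T\rangle$.

Since $\nabla L_{\rm reg}(\boldsymbol w)=\boldsymbol\Sigma(\boldsymbol w-\hat{\boldsymbol w})$, we have $\boldsymbol w_\ell-\hat{\boldsymbol w}=-(\boldsymbol I-\boldsymbol\Sigma/\beta)^\ell\hat{\boldsymbol w}$. The symmetric matrix $\boldsymbol I-\boldsymbol\Sigma/\beta$ has eigenvalues in $[0,1-1/\kappa]$. Hence

$$
|\langle\boldsymbol w_{L_2}-\hat{\boldsymbol w},\boldsymbol z_T\rangle|\le e^{-L_2/\kappa}\,\frac{B_xB_w}2\le\epsilon. \qquad\square
$$

### B.4 Proof of Proposition 3.4

For $T\ge4$, consider the two masked series $(1,\dots,1,\pm1,0)$. Both have $z_1=0$ and $z_2=\dots=z_{T-1}=1$, while $z_T=\pm1$. Thus $\Sigma=(T-2)/(T-1)$, and the least squares coefficients are $1$ and $(T-4)/(T-2)$.

Both series satisfy Assumption 2.3. The first forecast is $1$ and the second is at most $0$. So (3) requires the two outputs to differ by at least $1/2$.

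Here $N=T$. Since $\gamma\ge1$, any layer of norm at most $B$ has the form

$$
\boldsymbol h_n\mapsto\boldsymbol h_n+\frac1T\sum_{n'=1}^T\varphi_{nn'}(\boldsymbol h_n,\boldsymbol h_{n'}),
$$

where, on the ball of radius $\rho$, each $\varphi_{nn'}$ is bounded by $(B^2\rho^2+2B)B\rho$ and is $(2B^3\rho^2+2B^2)$-Lipschitz in each argument. Input tokens have norm at most $\sqrt5$. By induction, the tokens in all $L$ layers lie in a ball whose radius depends only on $B$ and $L$. All the maps $\varphi_{nn'}$ therefore have a common Lipschitz constant $A=A(B,L)$ on that ball.

Let $\delta_n$ be the distance between the $n$-th tokens of the two runs, and let $\bar\delta$ be the average of these distances. After one layer, the new distances satisfy

$$
\delta_n'\le(1+A)\delta_n+A\bar\delta,\qquad \bar\delta'\le(1+2A)\bar\delta .
$$

So $\delta_T+\bar\delta$ grows by a factor of at most $1+3A$ per layer. Initially it equals $2/T$, because only token $T-1$ differs. The outputs therefore differ by at most $2(1+3A)^L/T$, which is less than $1/2$ for large $T$. $\square$
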